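# Nearly Tight Bounds on the Description Length of Consumption and Reserve Policies for Flexible Loads under Independent Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a flexible load that must buy energy within $T$ time slots and may sell reserve while it consumes. When prices are independent over time, its optimal policy is a table of about $T^2/2$ price thresholds. Kefayati and Baldick (2014) suggest computing this table remotely and sending it to the load's controller. We ask how short that message can be.

We assume integer demand and bounded effective prices that are independent over time but otherwise arbitrary. Let $\varepsilon$ be the permitted increase in total expected cost, in units of one slot's consumption times the price range, with $\log^7T\le\varepsilon\le c\sqrt T$. Up to logarithmic factors, $T/\varepsilon$ bits are necessary and sufficient if the controller runs a threshold table. For a single known load, and a controller that may randomize and remember past prices, the answer is $\sqrt T/\varepsilon$. Past prices thus shorten the description polynomially, although they are independent of future prices.

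We also show where compression ends. A quadratic number of bits is necessary if every load with the given deadline must be served within $cT^{-3}$ of its optimum. For the correlated prices allowed by Kefayati and Baldick, their threshold policy need not be optimal, and no finite message length guarantees a loss below $T/11$ for even $T$.

## 1. Introduction

An electric vehicle needs a certain amount of energy by its departure time, but is indifferent to when that energy arrives. A charger can turn this freedom into savings by following real-time prices. The price statistics are usually held by an aggregator, while the decisions are taken by a small device. The policy must therefore be communicated and stored.

Kefayati and Baldick (2014) solve the scheduling problem for a load that also sells reserve. For independent prices they obtain $\Theta(T^2)$ thresholds, by a recursion that goes back to the sequential assignment problem of Derman, Lieberman and Ross (1972). They observe that one table serves all loads with the same deadline and rate limit. They also state an $O(T^2)$ storage bound for correlated prices.

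Simpler policies have been studied for the equivalent multi-unit selection problem. Hajiaghayi, Kleinberg and Sandholm (2007) show that a single threshold loses $\tilde O(\sqrt T)$, where the tilde hides logarithmic factors. Arlotto and Gurvich (2019) and Vera and Banerjee (2021) obtain bounded loss against the hindsight optimum for identically distributed values with finite support. Besbes, Kanoria and Kumar (2022) and Zhang (2026) treat supports with gaps. The former show that even the optimal policy can lose nearly $\sqrt T$ against hindsight, so that benchmark cannot certify a much smaller loss in general.

Other authors restrict the form or size of the policy. Halman *et al.* (2014) approximate one-dimensional dynamic programs with a sparse value function for each stage. Perez-Salazar, Singh and Toriello (2022) limit the number of thresholds used to select one item. Liberatore (2004) studies the circuit size of policies for succinctly described decision processes. Our way of counting bits follows the advice model of online algorithms (Böckenhauer *et al.*, 2009), except that the advisor knows the distributions and not their realizations. We know of no earlier matching bounds for the range between one threshold and the full table.

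In this paper we determine that trade-off up to logarithmic factors, for bounded independent prices and losses between polylogarithmic and $c\sqrt T$. The answer depends on whether the controller has memory. The upper bounds rest on two facts. First, many steps of the nonlinear threshold recursion equal one linear averaging step whose kernel moves monotonically with the demand. Second, a simple rule keeps errors in the demand index of the table from accumulating over the horizon. The matching lower bounds use only the prices $0$, $1/2$ and $1$.

Section 2 sets up the model, and Section 3 states and discusses the bounds. Section 4 gives the examples with correlated prices, and Section 5 concludes. Proofs are collected in the appendices.

## 2. System Model

We use the model of Kefayati and Baldick (2014). In slot $t\in\{0,\dots,T-1\}$, a load with remaining demand $d_t$ observes an energy price $\pi^e_t$ and a reserve price $\pi^r_t$. It chooses consumption $e_t$ and reserve $r_t$ with $0\le r_t\le e_t\le\min\{d_t,\bar e\}$, pays $\pi^e_te_t-\pi^r_tr_t$, and moves to $d_{t+1}=d_t-e_t$. Demand left at time $T$ is charged a fixed penalty per unit. After optimizing $r_t$, the stage cost is $\pi_te_t$, where
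$$\pi_t=\pi_t^e-(\pi_t^r)^+$$
is the *effective price*.

We normalize $\bar e$ and the penalty to $1$, and take $\pi_t\in[0,1]$. This only requires prices to be bounded below: subtracting a constant from all prices and the penalty changes no decision, and prices above the penalty are never worth paying. Initial demands are integers in $\{0,\dots,T\}$. Except in Section 4, the $\pi_t$ are independent, with arbitrary distribution functions $F_t$.

In the analysis we may let demand become negative, with final cost $d_T^+$. This does not change the optimal cost, since purchases made after demand is met can be dropped.

Let $J_t(d)$ be the optimal expected cost from slot $t$. It is convex, and linear between integers. The thresholds $m_t(d)=J_t(d)-J_t(d-1)$, $d\in\mathbb Z$, satisfy $m_T(d)=\mathbb 1\{d\ge1\}$ and
$$m_t(d)=\mathbb E\,\mathrm{med}\{m_{t+1}(d-1),\pi_t,m_{t+1}(d)\}=m_{t+1}(d)-\int_{m_{t+1}(d-1)}^{m_{t+1}(d)}F_t(u)\,du.\tag{1}$$
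Each $m_t$ is nondecreasing, equals $0$ for $d\le0$, and equals $1$ for $d>T-t$. It is optimal to consume one unit when $\pi_t\le m_{t+1}(d_t)$ and to wait otherwise.

A *$B$-bit scheme* consists of an encoder and a controller, both fixed in advance for the horizon $T$. The encoder maps the instance $(F_0,\dots,F_{T-1},d_0)$ to a message $M\in\{0,1\}^B$. The controller acts on the message, the remaining demand and the prices seen so far, and may randomize. Its *regret* is its total expected cost minus the optimal expected cost.

In a *table scheme*, the message is decoded in an arbitrary way into numbers $\theta_t(d)$. The load consumes one unit if $d_t\ge1$ and $\pi_t\le\theta_t(d_t)$, and otherwise waits. Throughout, $c>0$ is a small absolute constant and $T$ is sufficiently large.

## 3. Description Length of Near-Optimal Policies under Independent Prices

We begin with table schemes, which keep the form of the optimal policy. We then remove that restriction.

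**Theorem 1.** *Consider independent effective prices in $[0,1]$ and integer demands.*

*(a) For every integer $1\le n\le T$ there is a table scheme with $O(n\log^4T)$ bits and regret $O((T/n)\log^3T)$. The same message achieves this for every arrival time and every demand.*

*(b) For $1\le B\le cT$, every $B$-bit table scheme has regret at least $c\min\{\sqrt T,T/B\}$ on some instance with prices in $\{0,\frac12,1\}$, even though the encoder knows the load.*

*(c) Any scheme whose message guarantees regret at most $cT^{-3}$ for every arrival time and demand needs at least $\binom T2$ bits.*

Appendix A contains the proof.

Taking $n=T$, a polylogarithmic number of bits per slot replaces a whole column of thresholds, at a polylogarithmic loss over the entire horizon. No smoothness or stationarity is needed. Part (c) shows that the quadratic size does become necessary at very high accuracy.

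The compressed table $\hat m$ is accurate only horizontally: $\hat m(d)$ lies roughly between $m(d-y)$ and $m(d+y)$ for some $y$. Its entries can be far from the true ones where the thresholds jump. The controller therefore uses the threshold
$$\tfrac12\big(\hat m(d_t-y)+\hat m(d_t+y)\big).\tag{2}$$
This moves the threshold into any large nearby jump, in the spirit of the conservativeness principle of Besbes, Kanoria and Kumar (2022). A mistake then requires a price that splits a nearby interval of thresholds, and it costs at most the shorter part. An entropy-like potential bounds the sum of these parts.

The optimal policy ignores past prices, so one might expect tables to be the best use of a short message as well. They are not.

**Theorem 2.** *Consider independent effective prices in $[0,1]$ and one load with integer demand known to the encoder.*

*(a) For every integer $1\le n\le\sqrt T$ there is a scheme with $O(n\log^5T)$ bits and regret $O((\sqrt T/n)\log^6T)$. Its controller is randomized and keeps one counter of past low prices.*

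*(b) For $1\le B\le c\sqrt T$, every $B$-bit scheme has regret at least $c\sqrt T/B$ on some instance with prices in $\{0,\frac12,1\}$. This holds with arbitrary memory, randomization and fractional consumption.*

Appendix B contains the proof.

For $\log^7T\le\varepsilon<c\sqrt T$, regret $\varepsilon$ therefore takes $\tilde\Theta(T/\varepsilon)$ bits with a table and $\tilde\Theta(\sqrt T/\varepsilon)$ bits in general. With $\sqrt T$ bits, every table scheme loses $\Omega(\sqrt T)$ on some instance, while a controller with a counter always loses only a polylogarithmic amount.

The reason is that the right decision depends on how many cheap slots are still expected. A table must record how this number falls over time. A controller with memory can be told the expected total for a long block and subtract the cheap slots it has seen. Its estimate is noisy, but price randomness also smooths the value function, which makes the error cheap.

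## 4. Analysis of Correlated Prices

Kefayati and Baldick (2014) also allow $\boldsymbol\pi_t=\boldsymbol\lambda_t(\boldsymbol\pi_{t-1})+\boldsymbol\epsilon_t$, where $\boldsymbol\pi_t=(\pi^e_t,\pi^r_t)$, the innovations are independent, and $\boldsymbol\lambda_t$ is monotone. We read monotone as coordinatewise nondecreasing. Their Theorem 1(b) asserts that comparing the effective price with a table of numbers remains optimal. A two-slot example shows that this needs further assumptions.

Let $d_0=1$, let $\boldsymbol\pi_0$ be $(\frac12,0)$ or $(1,\frac12)$ with equal probability, and let $\boldsymbol\pi_1=(2\pi_0^r,0)$. The first effective price is always $\frac12$, while the second is $0$ or $1$ respectively. The optimal policy waits in the first case and consumes in the second, at expected cost $\frac14$. Every rule based on effective prices alone costs at least $\frac12$. Here the fixed-point equation that defines their threshold has a continuum of solutions.

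No other finite description repairs the storage bound.

**Theorem 3.** *Allow Markov prices as above, with effective prices in $[0,1]$, and let the encoder know their law. For every even $T$ and every finite $B$, every $B$-bit scheme has regret at least $T/11$ on some instance.*

Appendix C contains the proof.

## 5. Conclusion

Under bounded independent prices, the quadratic threshold table can be compressed to nearly linear size at a polylogarithmic loss. For one known load, a randomized controller with a counter reduces the size to about $\sqrt T$. Both rates are optimal up to logarithmic factors, and neither extends to general monotone Markov prices.

The bounds are asymptotic, and we have not optimized the logarithms. They concern message length, not decoding time or working space. The trade-off for regrets between $T^{-3}$ and $1$ remains open, as does the case of rapidly mixing prices.

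## Appendix A. Proof of Theorem 1

We record three standard facts, prove three lemmas, and then treat the parts of the theorem in order.

*Concentration.* Put $\zeta=T^{-7}$. By Freedman's (1975) inequality there is an integer $\Lambda=\Theta(\log T)$ with the following property. If $X$ is a sum of martingale differences bounded by $1$, with total conditional variance at most $v$, then
$$\mathbb P\{|X|>\sqrt{\Lambda v}+\Lambda\}\le\zeta.\tag{A1}$$

*Information.* Let $\xi_1,\dots,\xi_n$ be independent with finite ranges, and let $M$ have $B$ bits. Let $\delta_j$ be the total variation distance between the law of $\xi_j$ and its law given $(M,\xi_{<j})$. The chain rule gives $\sum_jI(\xi_j;M\mid\xi_{<j})\le B$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_j\mathbb E\delta_j\le\sqrt{B/(2n)}.\tag{A2}$$

*Losses.* For a policy with $e_t\in\{0,1\}$ and an integer $z$, define
$$\Delta_t(z)=\begin{cases}(\pi_t-m_{t+1}(d_t+z))^+,&e_t=1,\\(m_{t+1}(d_t+z)-\pi_t)^+,&e_t=0.\end{cases}$$
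This is the loss that the action would cause at demand $d_t+z$. Over a time interval $[s,s')$, the Bellman equation gives
$$\mathcal L(z):=\sum_{s\le t<s'}\mathbb E\Delta_t(z)=\mathbb E\Big[\sum_{s\le t<s'}\pi_te_t+J_{s'}(d_{s'}+z)-J_s(d_s+z)\Big].$$
Thus $\mathcal L(0)$ is the interval's contribution to the regret.

Say that $m_t$ has *slope at most $\gamma$* if $m_t(d+1)-m_t(d)\le\gamma$ for all $d$. Put $\omega_\gamma(z)=\min\{z,\gamma z^2\}$. If $m_{s'}$ has slope at most $\gamma$, the second differences of $J_{s'}$ with step $z\ge1$ are at most $\omega_\gamma(z)$. Those of $J_s$ are nonnegative, so
$$\mathcal L(z)+\mathcal L(-z)\le2\mathcal L(0)+\omega_\gamma(z).\tag{A3}$$

Let $\alpha_t=\mathbb P\{\pi_t=0\}$ and $\beta_t=\mathbb P\{\pi_t<1\}$. For a vector $q$, let $S_q$ be a sum of independent Bernoulli variables whose means are the entries of $q$.

**Lemma 1.** *For $t\le s$ there are vectors $q(d)\in\prod_{t\le i<s}[\alpha_i,\beta_i]$, coordinatewise nondecreasing in $d\in\mathbb Z$, such that*
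$$m_t(d)=\mathbb E\,m_s(d-S_{q(d)}).$$
*Any slope bound for $m_s$ holds for $m_t$. If every $S_{q(d)}$ has variance at least $v$, then $m_t$ has slope at most $v^{-1/2}$.*

*Proof.* We use backward induction on $t$. Let $a(d)$ be the average of $\min\{F_t,\beta_t\}$ over $[m_{t+1}(d-1),m_{t+1}(d)]$, or its value there if the interval is a point. Then $a(d)\in[\alpha_t,\beta_t]$ is nondecreasing. Put $G(d,q)=\mathbb E\,m_s(d-S_q)$, which is continuous and nonincreasing in $q$. By (1) and the induction hypothesis,
$$m_t(d)=(1-a(d))\,G(d,q(d))+a(d)\,G(d-1,q(d-1)).$$
The function
$$q\mapsto(1-a(d))\,G(d,q)+a(d)\,G(d-1,q)=G(d,(a(d),q))$$
is at least $m_t(d)$ at $q(d-1)$ and at most $m_t(d)$ at $q(d)$. It therefore equals $m_t(d)$ at some $q'(d)$ on the segment between them. The vectors $(a(d),q'(d))$ are nondecreasing in $d$, which completes the induction.

For the resulting vectors, monotonicity gives
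$$m_t(d+1)-m_t(d)\le\sum_k\mathbb P\{S_{q(d)}=k\}\,\big(m_s(d+1-k)-m_s(d-k)\big).$$
This is at most the slope of $m_s$, and also at most $\max_k\mathbb P\{S_{q(d)}=k\}$. Fourier inversion bounds the latter by $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(u/2)}du\le v^{-1/2}$. ∎

Call $\hat m:\mathbb Z\to[0,1]$ a *$(y,\delta)$-approximation* of $m$ if, for all $d$,
$$m(d-y)-\delta\le\hat m(d)\le m(d+y)+\delta.$$

We use Theorem 1 of Daskalakis and Papadimitriou (2015): the laws of sums of $T$ independent Bernoulli variables have a $\zeta$-cover in total variation of size $T^2+T(1/\zeta)^{O(\log^2(1/\zeta))}$. Such a law can thus be named within $\zeta$ using $O(\log^3T)$ bits.

**Lemma 2.** *Let $x\ge\Lambda$ be an integer. Suppose $[s,s')$ is divided into at most $N$ blocks, each with $\sum(\beta_t-\alpha_t)\le x$. Given a $(y,\delta)$-approximation of $m_{s'}$, a further $O(N\log^4T)$ bits determine $(y+O(x\log T),\,\delta+O(\zeta\log T))$-approximations at all block boundaries.*

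*Proof.* First consider boundaries $t<t'$ that are $k$ blocks apart, and suppose a $(y,\delta)$-approximation $\hat m_{t'}$ is known. Take $q(d)$ from Lemma 1. The norm $\|q(d)\|_1$ is nondecreasing and varies by at most $kx$. Hence $\{1,\dots,T\}$ splits into at most $k+1$ intervals on which it varies by at most $x$.

Fix such an interval $I=[d',d'']$ and put $G(d)=\mathbb E\,m_{t'}(d-S_{q(d')})$. For $d\in I$, couple the Bernoulli variables monotonically. Then $S_{q(d)}-S_{q(d')}$ is a sum of independent indicators with mean at most $x$. By (A1),
$$G(d-3x)-\zeta\le m_t(d)\le G(d),\qquad d\in I.\tag{A4}$$

Send $I$, the values $m_t(d')$ and $m_t(d'')$ rounded to multiples of $\zeta$, and a law $\hat S$ within $\zeta$ of $S_{q(d')}$. For $d\in I$, let $\hat m_t(d)$ be $\mathbb E\,\hat m_{t'}(d-\hat S)$, clipped to the two transmitted values. Before clipping, it lies between $G(d-y)-\delta-\zeta$ and $G(d+y)+\delta+\zeta$.

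We claim that $\hat m_t(d)\le m_t(d+y+3x)+\delta+2\zeta$. This follows from (A4) if $d+y+3x\in I$, and from the clipping otherwise. The lower bound follows in the same way, according to whether $d-y\in I$. Outside $\{1,\dots,T\}$ the thresholds are known. So $O(k\log^3T)$ bits give a $(y+3x,\delta+2\zeta)$-approximation of $m_t$.

Now number the boundaries backward from $s'$, starting at $0$. As in Fenwick (1994), derive boundary $j$ from boundary $j-k_j$, where $k_j$ is the largest power of two dividing $j$. Each boundary is reached in $O(\log T)$ steps, and $\sum_jk_j=O(N\log T)$. ∎

**Lemma 3.** *Let $m_{s'}$ have slope at most $\gamma$, and let $1\le y\le T^2$ be an integer. Suppose that in each slot $t\in[s,s')$ the controller uses threshold (2), with arbitrary tie-breaking. Suppose that its $\hat m$ is a $(y,T^{-4})$-approximation of $m_{t+1}$ with probability at least $1-T^{-4}$. Then*
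$$\mathcal L(0)=O(\omega_\gamma(y\log T)+1).$$

*Proof.* **The potential.** Put $\ell=2y$, $K=\lceil\log_2T\rceil+1$ and $\eta(u)=\sum_{k=0}^{K-1}\min\{u,2^{-k}\}$. This function is concave and $K$-Lipschitz. Keeping the terms with $2^{-k}\le\min\{u,w\}$ shows that
$$\eta(u)+\eta(w)-\eta(u+w)\ge\min\{u,w\}-1/T,\qquad u,w\in[0,1].\tag{A5}$$
For nondecreasing $f:\mathbb Z\to[0,1]$ that is eventually constant in both directions, define
$$H(f)=\sum_z\eta\big(f(z+\ell)-f(z)\big),\qquad f^p(z)=\mathrm{med}\{f(z-1),p,f(z)\}.$$
Then $H$ is concave and shift invariant, and $0\le H(f)\le K\ell(\max f-\min f)$. Truncating the range of $f$ by an amount $u$, from above or below, lowers $H$ by at most $K\ell u$.

For $\min f\le p\le\max f$ and any $z$, we claim that
$$H(f^p)-H(f)\ge\big(\min\{p-f(z),\,f(z+\ell)-p\}\big)^+-1/T.\tag{A6}$$
Choose $i$ with $f(i-1)\le p\le f(i)$, so that $f^p$ is $f$ with $p$ inserted at position $i$. Put $u_0=w_0=0$, and for $j,k\ge1$ put $u_j=p-f(i-j)$ and $w_k=f(i+k-1)-p$. Let $\psi_{j,k}=\eta(u_j+w_k)$. Only terms that meet the insertion change, so
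$$H(f^p)-H(f)=\sum_{\substack{j,k\ge0\\j+k=\ell}}\psi_{j,k}-\sum_{\substack{j,k\ge1\\j+k=\ell+1}}\psi_{j,k}=\sum_{\substack{j,k\ge1\\j+k\le\ell+1}}(\psi_{j-1,k}+\psi_{j,k-1}-\psi_{j,k}-\psi_{j-1,k-1}).$$
Every summand on the right is nonnegative by concavity. If $f(z)<p<f(z+\ell)$, keep the rectangle $j\le i-z$, $k\le z+\ell+1-i$. It telescopes to the left side of (A5) with $u=p-f(z)$ and $w=f(z+\ell)-p$. This proves (A6).

Let $f_{[\rho]}$ be $f$ with its argument clipped to $[-\rho,\rho]$. With $R=4K\ell$, our potential is
$$\Gamma(f)=\frac1R\sum_{\rho=R+1}^{2R}H(f_{[\rho]}).$$

**One slot.** Write $f(z)=m_{t+1}(d_t+z)$ and $p=\pi_t$. Ignore the two $T^{-4}$ errors for now. The controller then waits only if $p\ge\frac12(f(-\ell)+f(0))$, and consumes only if $p\le\frac12(f(0)+f(\ell))$.

Suppose it waits. If $p<f(\rho)$, then $(f^p)_{[\rho]}$ is $(f_{[\rho]})^p$ truncated from above by
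$$f(\rho)-f^p(\rho)=\Delta_t(\rho)-\Delta_t(\rho-1).$$
Applying (A6) to $f_{[\rho]}$ with $z=-\ell$ gives
$$H((f^p)_{[\rho]})-H(f_{[\rho]})\ge\Delta_t(0)-K\ell\big(\Delta_t(\rho)-\Delta_t(\rho-1)\big)-1/T.$$
If $p\ge f(\rho)$, this holds because the two functions coincide and the losses vanish.

Suppose it consumes, and let $g=f(\cdot-1)$. If $p>g(-\rho)$, then $(f^p)_{[\rho]}$ is a shift of $(g_{[\rho]})^p$ truncated from below by $\Delta_t(-\rho-1)-\Delta_t(-\rho)$. Applying (A6) with $z=1$ gives the same inequality, with $g_{[\rho]}$ in place of $f_{[\rho]}$ and with this truncation amount. The case $p\le g(-\rho)$ is again trivial.

Put $\Gamma_t=\Gamma(m_t(d_t+\cdot))$ and $R'=2R+1$. Averaging over $\rho$ gives, for either action,
$$\Gamma(f^{\pi_t})-\Gamma_{t+1}\ge\Delta_t(0)-\tfrac14\big(\Delta_t(R')+\Delta_t(-R')\big)-1/T.\tag{A7}$$
The ignored errors cost $O(K\ell T^{-4})$ per slot in expectation. Indeed, when the approximation holds, moving $p$ by at most $T^{-4}$ restores the exact condition, and both sides are $O(K\ell)$-Lipschitz in $p$. When it fails, both sides are $O(K\ell)$.

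**Summation.** By (1), the conditional mean of $f^{\pi_t}$ is $m_t(d_t+\cdot)$. Concavity gives $\mathbb E\Gamma(f^{\pi_t})\le\mathbb E\Gamma_t$. Summing (A7) and using (A3),
$$\mathbb E\Gamma_s\ge\tfrac12\mathcal L(0)-\tfrac14\omega_\gamma(R')-O(1).$$
Finally, $\Gamma_s\le K\ell\min\{1,4R\gamma\}\le\omega_\gamma(R)$ by Lemma 1. ∎

**Part (a).** Divide time into at most $n$ blocks of length at most $x=\lceil T/n\rceil+\Lambda$, and apply Lemma 2 starting from $m_T$. If $s$ is the first boundary with $s\ge t+1$, then $m_s(d-x)\le m_{t+1}(d)\le m_s(d)$. The message thus gives an $(O(x\log T),T^{-4})$-approximation of every $m_{t+1}$. Define the table by (2). Lemma 3 with $\gamma=1$ bounds the regret by $O(x\log^2T)$ from every starting time and demand. ∎

**Part (b).** For a large integer constant $A$, put
$$n=\lceil A\max\{B,\sqrt T\}\rceil,\qquad L=\lfloor T/(4n)\rfloor,\qquad h=\lfloor L/A\rfloor.$$
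Then $1\le h\le n/A$ when $c$ is small. A *fair slot* has price $0$ or $1$ with equal probability. Draw $U_1,\dots,U_n$ independently and uniformly from $\{1,\dots,L\}$, and form this instance:

1. First come $64h^2$ fair slots.
2. Round $j=1,\dots,n$ has $U_j$ slots of price $0$, then $L-U_j$ slots of price $1$, then one more slot. That slot has price $\frac12$ (an *offer*) with probability $h/n$, and price $1$ otherwise.
3. Last come $nL-\sum_jU_j$ slots of price $0$. Slots of price $1$ fill the horizon.

The demand is $nL+32h^2$. Let $Z$ be $32h^2$ minus the number of zeros among the fair slots, and let $X$ be the number of offers. It is optimal, even in hindsight, to use the zeros and the first $Z^+$ offers. This costs $Z^+-\frac12\min\{Z^+,X\}$. We have $\mathbb E|Z|\le4h$, and the events $Z\ge4h$ and $Z\le0$ have probabilities bounded below by an absolute constant.

We show that the regret averaged over $U$ is $\Omega(h)$, so assume it is at most $h$. Call an action *irregular* if it skips a zero or buys at a positive price. Let $P$ be the number of units paid for at a positive price, including the penalty. Then $P$ is at most twice the cost, and exactly $P-Z$ zeros are skipped. The expected number of irregular actions is therefore $O(h)$, also conditionally on either event above.

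Run the controller twice, independently, on the same instance. Condition the first run on $Z\ge4h$ and the second on $Z\le0$. Let $D_j$ and $D'_j$ be their demands at the start of round $j$. These differ only through $Z$ and irregular actions, so $\mathbb E|D_j-D'_j|=O(h)$.

Let $\phi_j(d)$ indicate that the table accepts an offer in round $j$ at demand $d$. Given $(M,U_{<j})$, the function $\phi_j$ is fixed and $(D_j,D'_j)$ is independent of $U_j$. With $\delta_j$ as in (A2),
$$\big|\mathbb E\phi_j(D_j-U_j)-\mathbb E\phi_j(D'_j-U_j)\big|\le2\mathbb E\delta_j+O(h/L).$$
The demands at the last slot of the round are $D_j-U_j$ and $D'_j-U_j$, unless an irregular action occurred earlier in that round. Hence the expected numbers $a$ and $a'$ of accepted offers satisfy
$$|a-a'|\le h\Big(2\sqrt{B/(2n)}+O(h/L)+O(h/n)\Big)\le h/4$$
for large $A$.

The first run has regret at least $\frac12(\mathbb E\min\{4h,X\}-a)$, and the second at least $a'/2$. Since $\min\{4h,X\}\ge X-X^2/(16h)$, we have $\mathbb E\min\{4h,X\}\ge7h/8$. The two regrets sum to at least $5h/16$. Regret is nonnegative on every path, so its unconditional mean is $\Omega(h)=\Omega(\min\{\sqrt T,T/B\})$. ∎

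**Part (c).** Let $\delta$ be a small constant times $T^{-2}$, and write $k=T-t$. For arbitrary signs $\chi_{t,d}=\pm1$, we realize
$$m_t(d)=\frac d{k+1}+\chi_{t,d}\,\delta,\qquad1\le d\le k.$$
Let $F_t$ equal an unknown $c_d$ on $[(d-1)/k,d/k)$, with $F_t(1)=1$. Equation (1) is a linear system in these unknowns. Its matrix is $I/k+O(\delta)$ in the row-sum norm, and its right side is $d/(k(k+1))+O(\delta)$. Thus $c_d=d/(k+1)+O(k\delta)$. This is a valid distribution with mass at least $1/(4T)$ at each point $d/k$.

A load arriving at time $t$ with demand $1\le d<k$ sees the price $d/k$ with at least that probability. Its correct action depends on $\chi_{t+1,d}$, and the wrong one costs $\delta$. If two instances differ in this sign and share a message, the load has regret at least $\delta/(8T)$ in one of them. The message must therefore determine all $\binom T2$ such signs. ∎

## Appendix B. Proof of Theorem 2

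For the upper bound, we change the instance so that Lemma 2 applies with few blocks. Extend $m_t$ to real arguments by $m_t(z)=m_t(\lceil z\rceil)$. The first lemma uses a discrete entropy inequality of the kind familiar from monotone difference schemes (Crandall and Majda, 1980).

**Lemma 4.** *Let $F_i$ be $T$-Lipschitz for $t\le i<t'$. For $u\in[0,1]$, with sums over these slots, put*
$$\Phi=\sum F_i(u),\qquad v=\sum F_i(u)(1-F_i(u)),\qquad\sigma=\sqrt{\Lambda(v+1)}+\Lambda+1.$$
*If $m_t(z)\ge u$, then $m_{t'}(z-\Phi+\sigma)\ge u-\zeta$. If $m_t(z)\le u$, then $m_{t'}(z-\Phi-\sigma)\le u+\zeta$.*

*Proof.* For $a\le b$, the quantity $(\mathrm{med}\{a,p,b\}-u')^+$ is at most $(a-u')^+$ when $p\le u'$, and at most $(b-u')^+$ otherwise. Let $X$ count the prices at most $u'$ in $[t,t')$. Iterating (1) gives
$$(m_t(z)-u')^+\le\mathbb E\,(m_{t'}(z-X)-u')^+.$$
Take $u'=u-2\zeta$. The mean and variance of $X$ are within $1$ of $\Phi$ and $v$. By (A1), $2\zeta\le(m_{t'}(z-\Phi+\sigma)-u')^++\zeta$, which is the first claim. The second follows in the same way from $(u'-m)^+$ with $u'=u+2\zeta$. ∎

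Put $W=\sqrt{\Lambda T}+\Lambda$. For a block of slots with a price window $[p^-,p^+]$, define
$$\mu=\sum\big(F_t(p^+)-F_t(p^-)\big),\qquad v=\sum F_t(p^-)(1-F_t(p^-)).$$

**Lemma 5.** *There is an absolute integer constant $A$ with the following property. Let $F_t$ be $T$-Lipschitz for $t<s$, and let $m_s$ have slope at most $\gamma$. Let $N\ge4$ and $x$ be integers with $\max\{W/N,4A\Lambda\}\le x\le T$. Then $[0,s)$ can be divided into blocks, with windows whose endpoints are multiples of $\zeta$, such that:*

*(i) each block has $\mu\le Ax+1\le x^2/(2\Lambda)$ and $v\le x^2/\Lambda+1$;*

*(ii) among any $N$ consecutive blocks, at least $N/2$ have $v\ge x^2/\Lambda$;*

*(iii) the policy that uses the threshold $\theta_t=\mathrm{med}\{p^-,m_{t+1}(d_t),p^+\}$ before $s$, and is optimal afterwards, has regret $O(\omega_\gamma(x)+1)$.*

*Proof.* Let $\ell=A_1x$, with the integer $A_1$ chosen below. The constants $C,C',C''$ do not depend on $A_1$ or $A$.

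**Construction.** We build the blocks forward in time. At the start $t_0$ of a block we hold a deterministic interval $[D^-,D^+]$, initially $\{d_0\}$. Obtain $p^+$ by rounding $m_{t_0}(D^++\ell)$ up, and $p^-$ by rounding $m_{t_0}(D^--\ell)$ down. End the block at the first time $t_1$ at which $\mu\ge Ax$, $v\ge x^2/\Lambda$ or $t_1=s$. This gives (i). The next interval is specified below.

The threshold is nondecreasing in $d_t$, so each state update is monotone and $1$-Lipschitz. Changing one price thus changes every later state by at most $1$. Within a block, the consumptions have total conditional variance at most $v+\mu\le2x^2/\Lambda$. Apply (A1) to the Doob martingale of $d_t$ and to the consumptions. With probability $1-O(T^2\zeta)$,
$$|d_t-\mathbb Ed_t|\le W,\qquad\Big|d_{t'}-d_t+\sum_{t\le i<t'}F_i(\theta_i)\Big|\le3x\tag{B1}$$
for all $t_0\le t\le t'\le t_1$ in all blocks. We work on this event and show inductively that $d_{t_0}\in[D^-,D^+]$.

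Put $D_t^\pm=D^\pm\pm\ell-\sum_{t_0\le i<t}F_i(p^\pm)$. Lemma 4 gives
$$m_t(D^+_t-Cx)\le p^++\zeta,\qquad m_t(D^+_t+Cx)\ge p^+-2\zeta.$$
Whenever $d_t\ge D^+_t+Cx$, we therefore have $F_t(\theta_t)\ge F_t(p^+)-2T\zeta$. Apply (B1) from just after the last time at which the state was below this boundary. It gives $d_t\le D_t^++C'x$. Symmetrically, $d_t\ge D^-_t-C'x$. In particular,
$$m_t(d_t-C''x)\le p^++\zeta,\qquad t_0\le t\le t_1.\tag{B2}$$
Take as the next interval
$$[D^-_{t_1}-C'x,\;D^+_{t_1}+C'x]\cap[\mathbb Ed_{t_1}-W,\;\mathbb Ed_{t_1}+W].$$
It contains $d_{t_1}$ whenever (B1) has held so far, so it is nonempty.

**Regret.** Fix a block and a level $u\ge p^+$. Put $\kappa=\kappa_{t,t'}(u)=\sum_{t\le i<t'}(F_i(u)-F_i(\theta_i))$. The variance in Lemma 4 is at most $2x^2/\Lambda+\kappa$, so $\sigma\le O(x)+\kappa/2$. Together with (B1), and enlarging $C$ if needed,
$$m_t(d_t+z)\ge u\ \Longrightarrow\ m_{t'}(d_{t'}+z-\kappa/2+Cx)\ge u-\zeta,\tag{B3}$$
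$$m_t(d_t+z)\le u\ \Longrightarrow\ m_{t'}(d_{t'}+z-3\kappa/2-Cx)\le u+\zeta.\tag{B4}$$
Define
$$I_z(u)=\sum_{t_0\le t<t_1}\mathbb 1\{m_{t+1}(d_t+z)\ge u\}\,\big(F_t(u)-F_t(\theta_t)\big).$$
The sum over the block of $\mathbb E[\Delta_t(z)\mathbb 1\{e_t=0\}\mid d_t]$ is at least $\int_{p^+}^1I_z(u)\,du$, with equality for $z=0$. We claim that
$$I_0(u)\le\tfrac14I_\ell(u-2\zeta),\qquad u>p^++2\zeta.\tag{B5}$$

Suppose $I_0(u)>0$, and let $\tau$ be the first slot of the block with $m_{\tau+1}(d_\tau)\ge u$. Then $m_{\tau+1}(d_{\tau+1}+1)\ge u$. Comparing (B3) with (B2) at time $t_1$ gives $\kappa_{\tau+1,t_1}(u)\le2(C+C'')x+2$. Hence $I_0(u)\le2(C+C'')x+3$.

Next put $u'=u-2\zeta$, and let $t$ be the last time in $[t_0,\tau+1]$ with $m_t(d_t+\ell)\le u'$. The time $t_0$ has this property. Applying (B4) at level $u'$ from $t$ to $\tau+1$ gives
$$\kappa_{t,\tau+1}(u')\ge\tfrac23(\ell-Cx-1).$$
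For $t\le i\le\tau$ we have $m_{i+1}(d_i+\ell)\ge m_{i+1}(d_{i+1}+\ell)>u'$. Thus $I_\ell(u')\ge\kappa_{t,\tau+1}(u')$, and (B5) follows when $A_1$ is large.

Integrate (B5) and sum over the blocks. Losses from consuming are treated symmetrically with levels below $p^-$, using $d_i-\ell-1\le d_{i+1}-\ell$. The strips of width $2\zeta$ and the failure of (B1) contribute $O(1)$. Hence, over $[0,s)$,
$$\mathcal L(0)\le\tfrac14\big(\mathcal L(\ell+1)+\mathcal L(-\ell-1)\big)+O(1).$$
Now (A3) gives (iii).

**Counting.** The width of $[D^-,D^+]$ stays in $[0,2W]$. Over one block it increases by at most $2\ell+2C'x-\mu$. Any $N$ consecutive blocks therefore have $\sum\mu\le Nx(2+2A_1+2C')$. Choose $A\ge4(2+2A_1+2C')$. At most $N/4$ of these blocks have $\mu\ge Ax$, and at most one ends at $s$. This proves (ii). ∎

The last lemma serves the lower bound.

**Lemma 6.** *Let $w=\sqrt{nL}$ and $h\le c_0\sqrt{L/n}$, with $c_0\le1/8$. A probability mass function $\rho$ on $\mathbb Z$ starts as a point mass. It undergoes shifts, fair steps (convolutions with the Bernoulli$(\frac12)$ law) and at most $n$ perturbations. Each perturbation adds $\phi(\cdot+1)-\phi(\cdot)$ for some $\phi$ with $\|\phi\|_\infty\le h\|\rho\|_\infty$. At least $nL$ fair steps come first, and at least $L$ separate consecutive perturbations. Let $\rho^0$ be the result with the perturbations omitted. Then*
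$$\|\rho-\rho^0\|_\infty\le8c_0/w$$
*whenever at least $L$ fair steps have followed the last perturbation.*

*Proof.* The Binomial$(k,\frac12)$ mass function is unimodal with maximum at most $k^{-1/2}$. After $k$ fair steps, a perturbation thus contributes at most $2\|\phi\|_\infty/\sqrt k$ in supremum norm. Suppose $\|\rho\|_\infty\le2/w$ just before each earlier perturbation. The total contribution is then at most
$$\sum_{i=1}^n\frac{4h}{w\sqrt{iL}}\le\frac{8c_0}w.$$
Since $\|\rho^0\|_\infty\le1/w$, the supposition follows by induction. ∎

**Part (a).** The controller first replaces $\pi_t$ by $(1-1/T)\pi_t+U_t/T$, with independent uniform $U_t\in[0,1]$. This makes every $F_t$ $T$-Lipschitz. It changes each total cost by at most $1$, and hence the regret by at most $2$.

Put $N=\max\{n,4\}$, $x_0=\lceil\max\{W/N,4A\Lambda\}\rceil$ and $x_i=2^ix_0$. We change the instance in stages, starting with $s_0=T$ and $\gamma_0=1$. At stage $i$:

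1. Apply Lemma 5 to the current instance with $(s_i,\gamma_i,x_i)$.
2. Keep the last $N$ blocks, or all of them if there are fewer. Let them cover $[s_{i+1},s_i)$.
3. In those blocks, round prices at most $p^-$ to $0$ and prices above $p^+$ to $1$.
4. Stop if $s_{i+1}=0$.

In a rounded block, $\alpha_t=F_t(p^-)$ and $\beta_t=F_t(p^+)$. Suppose stage $i$ is not the last. By (ii), $Nx_i^2/(2\Lambda)\le T$, so $x_{i+1}\le T$ and there are $O(\log T)$ stages. Each block counted in (ii) adds at least $v-\mu\ge x_i^2/(2\Lambda)$ to the variance in Lemma 1. We may therefore take $\gamma_{i+1}=2\sqrt{\Lambda/N}/x_i$. Then $\gamma_{i+1}x_{i+1}^2=O(\Lambda\sqrt T/N)$, and $x_0$ obeys the same bound. Hence, at every stage,
$$\omega_{\gamma_i}(x_i)=O(\Lambda\sqrt T/N).\tag{B6}$$

Consider policies that consume at every price rounded to $0$ and wait at every price rounded to $1$. A rounding stage lowers the expected cost of all such policies by the same constant. The policy in Lemma 5(iii) is one of them, and its actions depend only on the rounded prices. Thus, for any such policy, its regret before the stage is at most its regret after the stage plus $O(\omega_{\gamma_i}(x_i)+1)$. It remains to control the final instance with a policy of this kind.

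Send each block's endpoints, its window, and its sum $\sum\alpha_t$ rounded to an integer. Apply Lemma 2 to the stages in order, with $x=Ax_i+1$. This takes $O(N\log^5T)$ bits in total. Since the $x_i$ double, it gives $(O(x_i\log T),O(\zeta\log^2T))$-approximations at the boundaries of stage $i$.

In a block $[t_0,t_1)$ of stage $i$, the controller starts a counter $Q$ at the transmitted sum and decreases it at each rounded price $0$. By (i) and (A1), at slot $t$ the counter is within $O(x_i)$ of $\sum_{t<j<t_1}\alpha_j$, except with probability $\zeta$. The same is true of each Bernoulli sum that represents $m_{t+1}$ in terms of $m_{t_1}$ in Lemma 1. Hence $\hat m_{t_1}(\cdot-Q)$ is an $(O(x_i\log T),T^{-4})$-approximation of $m_{t+1}$ with probability at least $1-\zeta$.

The controller uses this approximation in (2), breaking ties so as to consume at $0$ and wait at $1$. By Lemma 3 and (B6), each stage contributes regret
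$$O(\omega_{\gamma_i}(x_i\log^2T)+1)=O((\sqrt T/N)\log^5T).$$
Summing over the stages proves the claim. ∎

**Part (b).** For a small constant $c_0$, put
$$n=128B,\quad L=\lfloor T/(7n)\rfloor,\quad w=\sqrt{nL},\quad r=\lfloor\sqrt L/4\rfloor,\quad h=\lfloor c_0\sqrt{L/n}\rfloor.$$
For small enough $c$ we have $1\le h\le r/8$ and $L\ge c_0^{-2}$.

The instance consists of $nL$ fair slots, then $n$ rounds, then $nL$ more fair slots. Slots of price $1$ fill the horizon. Round $j$ has a uniformly random bit $\chi_j$ and three parts:

1. $L$ fair slots and $r$ slots of price $\chi_j$, in uniformly random order;
2. $h$ slots of price $\frac12$;
3. $L$ fair slots, then $r$ slots of price $1-\chi_j$.

Let $\xi_j$ consist of the bit and the order. The $\xi_j$ are drawn independently, as part of the instance. The demand is $2nL+nr$, the expected number of zeros.

Allowing negative demand, we may assume that the controller consumes a full unit at every price $0$ and nothing at price $1$. Making these changes, while simulating its original purchases at price $\frac12$, never increases its cost.

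We apply Lemma 6 twice. A Binomial$(k,\frac12)$ law with $w^2\le k\le4w^2$ gives mass at least $2c_1/w$ to every integer within $10w$ of its mean. Here $c_1>0$ is absolute and $w$ is large. Take $c_0\le c_1/8$.

*Forward in time.* Fix $(M,\xi_{<j})$ and consider the law of $\lceil d_t\rceil$. A middle part lowers this variable by at most $h$. It is a perturbation with $\phi(i)=\mathbb P\{\text{before}\ge i>\text{after}\}$. So at the start of round $j$, each integer within $10w$ of the expected number of remaining zeros has probability at least $c_1/w$.

*Backward in time.* The increments of $m_t$ also form a probability mass function. By (1), a fair slot acts on it as a fair step, a price $0$ as a shift, and a price $1$ as the identity. A middle part lowers $m(d)$ by at most $m(d)-m(d-h)$, so it is a perturbation.

Let $m^{(\chi)}$ be the thresholds just after the middle part of round $j$ when $\chi_j=\chi$. Shifts commute with (1), and each round has exactly $r$ deterministic zeros. Therefore $m^{(\chi)}$ does not depend on the later $\xi$'s, and
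$$m^{(1)}(d)=m^{(0)}(d-r).$$
Let $b$ be the largest integer with $m^{(0)}(b)\le\frac12$. The function $m^{(0)}$ lies between its unperturbed version and the shift of that version by $nh\le c_0w$. Thus $b$ is within $w$ of the expected number of later zeros. The increments of $m^{(0)}$ within distance $w$ of $b$ are consequently at least $c_1/w$.

Call a demand $d$ at the start of the middle part *critical* if $r/4\le\lceil d\rceil-b\le r/2$. For the units that can then be bought, the thresholds are at least $\frac12+\Omega(r/w)$ if $\chi_j=0$. They are at most $\frac12-\Omega(r/w)$ if $\chi_j=1$. Buying $e\in[0,h]$ loses $\Omega((h-e)r/w)$ in the first case and $\Omega(er/w)$ in the second. The two losses sum to $\Omega(hr/w)$.

Let $Y$ be the price sequence of the first part. Call it *typical* if its number of zeros is within $3w$ of $L/2$. Define the overlap
$$O_j=\sum_{y\text{ typical}}\ \min_{\chi\in\{0,1\}}\mathbb P\{\chi_j=\chi,\,Y=y\mid M,\xi_{<j}\}.$$
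Without the conditioning, $Y$ is exchangeable under either bit. The two laws of its number of zeros are binomial laws shifted by $r$, so their total variation distance is at most $r/\sqrt L\le\frac14$. By Chebyshev's inequality, $Y$ is atypical with probability at most $\frac1{16}$. The unconditional overlap is thus at least $\frac38-\frac1{16}\ge\frac14$. Conditioning lowers it by at most $2\delta_j$, so (A2) gives $\sum_j\mathbb EO_j\ge n/8$.

Given $(M,\xi_{<j})$, the history before round $j$ and the controller's randomness are independent of $(\chi_j,Y)$. For each typical $y$, the forward estimate shows that the demand is critical with probability $\Omega(r/w)$. Regret is the sum of the nonnegative losses in all slots. Its average is therefore at least
$$\sum_j\mathbb EO_j\cdot\Omega(r/w)\cdot\Omega(hr/w)=\Omega(h)=\Omega(\sqrt T/B).\qquad∎$$

## Appendix C. Proof of Theorem 3

Let $d_0=T/2$ and take $n$ large compared with $B$. The points
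$$\boldsymbol p_j=\Big(\frac34+\frac j{20n},\ \frac14-\frac j{20n}\Big),\qquad j=1,\dots,n,$$
are pairwise incomparable in the coordinatewise order. Their effective prices lie in $[0.5,0.6]$. Let $\boldsymbol\pi_0$ be uniform on these points, and let all later innovations be zero.

Draw independent fair bits $\xi_1,\dots,\xi_n$ as part of the instance. For $t\ge1$, let $\boldsymbol\lambda_t$ be the identity, except at $t=T/2$. There it maps $\boldsymbol p$ to $(1,0)$ if $\boldsymbol p\ge\boldsymbol p_j$ for some $j$ with $\xi_j=1$, and to $(0,0)$ otherwise. All these maps are monotone. If $\boldsymbol\pi_0=\boldsymbol p_j$, the effective price throughout the second half is $\xi_j$.

Suppose the controller buys $e$ in the first half. Its regret is at least $0.5e$ if $\xi_j=0$, and at least $0.4(T/2-e)$ if $\xi_j=1$. Given $j$ and $(M,\xi_{<j})$, the amount $e$ is independent of $\xi_j$. By (A2), the average regret is at least
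$$0.2\,T\Big(\frac12-\sqrt{B/(2n)}\Big),$$
which exceeds $T/11$ for large $n$. ∎
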